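# Estimating the Optimal Miss Ratio Curve from a Constant Number of Reuse Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

The offline optimal miss ratio (OPT) tells a cache designer how much there is left to gain. With variable object sizes OPT is NP-hard to compute, and known bounds on it process the entire trace. Berger, Beckmann, and Harchol-Balter gave bounds that are asymptotically tight for independent requests, and reported that downsampling their traces did not work. How much of a trace must one read to know OPT?

We show that the answer does not depend on the length of the trace. A *probe* returns one request's size and the time of the next request to the same object. Our method, the *sampled offline optimal* (SOO), makes $2^{\mathrm{poly}(1/\varepsilon)}$ adaptive probes. With probability 0.9 it returns the whole optimal miss ratio curve, up to $\pm\varepsilon$ in miss ratio and a factor $1+\varepsilon$ in capacity. This holds for every trace and all object sizes. It also holds for arbitrary miss costs if the trace is indexed by cumulative cost.

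We also prove that the exponential dependence on $\varepsilon$ is unavoidable. When objects may be as large as the cache, $2^{\Omega(\varepsilon^{-1/6})}$ probes are needed at a single capacity, whereas $\mathrm{poly}(1/\varepsilon)$ probes suffice for equal sizes and costs. Without the slack in capacity, or without adaptivity, no constant number of probes suffices.

## 1 Introduction

Caching policies are judged by their miss ratio, and a miss ratio is hard to interpret without knowing the best that any policy could have done. For variable object sizes, Berger, Beckmann, and Harchol-Balter [7] supplied this yardstick with their flow-based offline optimal (FOO). Their measurements showed that the best online policies were much further from optimal than had been believed.

### 1.1 The problem: Finding OPT on long, arbitrary traces

FOO leaves two difficulties open. Its bounds are proved tight only for independent requests, although real traces contain scans, loops, and bursts. It is also too slow for full production traces. Its faster variant, PFOO, has no approximation guarantee.

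The usual remedy for a long trace is to sample it. Berger et al. tried this for two earlier bounds and found that large objects distort the scaled-down system [7, Section 8.2]. There is reason to suspect a real obstacle. Small objects may be worth keeping for days and large ones only for milliseconds, and decisions at all of these time scales compete for the same space. *Can a sample of bounded size determine OPT when the number of time scales is unbounded?*

### 1.2 Our approach: Sampled offline optimal

It can, if the trace guides the sample. SOO probes a random request and reads its reuse distance. It then probes a random request in a window of comparable length around the first, and continues in this way toward shorter time scales. We call such a sequence of probes a *descent*.

Our proof replaces the trace by a randomly thinned trace whose optimum obeys a recursion of constant depth. We then show that signed combinations of descents evaluate this recursion, without ever constructing the thinned trace.

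### 1.3 Summary of results

Call $\hat m$ an **$\varepsilon$-estimate at capacity $C$** if
$$\mathrm{OPT}((1+\varepsilon)C)-\varepsilon\;\le\;\hat m\;\le\;\mathrm{OPT}(C)+\varepsilon .$$
We determine the worst-case number of probes needed for such an estimate, up to the polynomial in the exponent:
$$\boxed{\;2^{\Omega(\varepsilon^{-1/6})}\;\le\;\text{probes}\;\le\;2^{O(\varepsilon^{-23}\log(1/\varepsilon))}\;}$$
The upper bound covers all capacities at once. It does not depend on the trace length $N$, the number of objects, or the range of sizes. The slack in capacity can be dropped if objects are small relative to the cache. With arbitrary sizes, the error without slack is at most $2\sqrt\varepsilon$ outside a small set of capacities (Corollary 1).

These are results about complexity. SOO returns a value, not a schedule, and the constants in our analysis are far too large for direct use.

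### 1.4 Contributions

- We give a constant-probe algorithm that computes $\varepsilon$-estimates of the whole optimal miss ratio curve on every trace (Sections 3–5).
- We prove an exponential separation between variable and equal object sizes (Section 6.1).
- We prove that removing the slack forces $\Omega(\log N/\log\log N)$ probes, and that choosing probes in advance forces $\Omega(\log N)$ (Section 6.2).

## 2 Background and Motivation

### 2.1 Prior bounds on OPT read the whole trace

With equal sizes and costs, Belady's rule is optimal [4, 19]. With variable sizes the problem is strongly NP-hard [11], even for sizes $\{1,2,3\}$ [14]. Bar-Noy et al. [3] give a 4-approximation. Albers et al. [1] and Cristi and Wiese [12] give further guarantees using a larger cache. Maximizing hits is a case of unsplittable flow on a path, so the approximation scheme of Grandoni et al. [15] finds the miss ratio to within $\varepsilon$. Table 1 compares these techniques with SOO.

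| Technique | Time | Guarantee | Requires |
|---|---|---|---|
| Local ratio [3] | $\mathrm{poly}(N)$ | factor 4 | – |
| Unsplittable flow [15] | $N^{f(\varepsilon)}$ | $\pm\varepsilon$ | – |
| FOO [7] | $O(N^{3/2})$ | asymptotically exact | independence, bounded sizes |
| PFOO [7] | $O(N\log N)$ | valid bounds, gap unbounded a priori | – |
| **SOO** | $2^{\mathrm{poly}(1/\varepsilon)}$ | $\pm\varepsilon$, capacity slack $1+\varepsilon$ | probe access |

*Table 1: Bounds on OPT with variable object sizes.*

### 2.2 Sampling methods used in practice give no guarantee on OPT

Sampling is widely used to build miss ratio curves; see Byrne's survey [8]. Miniature simulation [25] runs a policy on a random subset of the objects, and its accuracy is established empirically. StatCache [6] samples reuse times, which is the information in our probes, but feeds them into a model of random replacement. Drudi et al. [13] prove guarantees for LRU in sublinear space, reading every request. We know of no earlier worst-case estimator of OPT that reads only part of the trace.

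Next-request times are the standard input to offline policies, and one pass computes them. Some such information is necessary. At infinite capacity OPT counts distinct objects, and estimating that count from object identifiers alone takes $N^{1-o(1)}$ samples [22].

### 2.3 Our proofs borrow ideas from other fields

Constant-time approximation is known for bounded-degree graph problems [20] and for knapsack [16]. Caching has neither bounded degree nor a single constraint.

We use Arora's randomly shifted grid [2] and the recursive sampling of Kearns, Mansour, and Ng [17]. Chen and Goldberg [10] obtain sample bounds independent of the horizon for optimal stopping, given a simulator of whole sample paths. We have no such simulator. Our substitute for it resembles the signed Poisson extrapolation used to estimate unseen species [21], and uses Khas'minskii's exponential moment argument [18]. Our main lower bound builds on Shamir's secret sharing [23], composed recursively as in [5].

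## 3 Sampled Offline Optimal

This section gives the intuition for SOO. As in [7], an *interval* joins two consecutive requests to an object, and a schedule is a set of intervals that fits in the cache. The cache resources consumed by an interval are its size times its length.

### 3.1 Overflow can be priced

A sample can miss a brief overflow of the cache. We therefore allow overflow and charge for its integral over time. This is safe because each request starts only one interval. Once the most resource-hungry intervals are discarded, the load due to long intervals cannot rise quickly. An overflow that forces us to drop a long interval must then itself last a long time.

### 3.2 Thinning leaves few decisions at each time

We place each interval in a block of a dyadic grid and mark it with probability about inversely proportional to its length. Marked intervals are enlarged in size and value to make up for the others. A typical time then lies in only a constant number of marked blocks, however many time scales the trace has. The best decision about a marked interval depends on the load from larger blocks and on the *first* marks in smaller blocks.

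### 3.3 Probes look down but not up

A probe inside a block is a fair sample of the short intervals in that block. A long interval that covers the block, however, starts far away, and may be only one of many scales that contribute to the load there. We cannot afford to search for such intervals, so we cannot test whether a mark is the first one.

The probability of being first has the form $e^{-a\Lambda}$, where $\Lambda$ measures the intervals in between. Descents of $h$ steps give unbiased access to $\Lambda^{h-1}/(h-1)!$. We therefore approximate $e^{-a\Lambda}$ by a polynomial. The Taylor series can diverge after averaging, because $\Lambda$ has only an exponential tail. The Laguerre series converges.

## 4 Formal Definition of SOO

### 4.1 Notation and definitions

Request $i\in\{1,\dots,N\}$ has size $s_i>0$ and miss cost $c_i>0$, both determined by the requested object. We normalize $\sum_i c_i=1$. *Unit costs*, $c_i=1/N$, give the usual miss ratio, and $c_i\propto s_i$ gives the byte miss ratio. Let $\ell_i$ be the next request to the same object, or $\infty$ if there is none.

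We measure time by cost. Request $i$ occupies the *slot* $[t_i,t_i+c_i)$, where $t_i=\sum_{j<i}c_j$. If $\ell_i<\infty$, its interval, length, and resource use per unit cost are
$$I_i=[t_i,t_{\ell_i}),\qquad L_i=|I_i|\ge c_i,\qquad r_i=s_iL_i/c_i .$$
Otherwise $r_i=\infty$. A set $S$ of intervals has value $c(S)=\sum_{i\in S}c_i$ and load $\lambda_S=\sum_{i\in S}s_i\mathbf 1_{I_i}$. Thus
$$\int\lambda_S=\sum_{i\in S}r_ic_i. \tag{1}$$

**Definition 1 (OPT).** The optimal hit ratio is $H(C)=\max\{c(S):\lambda_S\le C\text{ everywhere}\}$, and $\mathrm{OPT}(C)=1-H(C)$.

This is the interval representation of [7], with first requests counted as misses. The cache may decline to admit an object and may not prefetch.

**Definition 2 (Probe).** A probe at $x\in[0,1)$ returns $t_i,c_i,s_i$, and $t_{\ell_i}$ (or $\infty$) for the request $i$ whose slot contains $x$.

With unit costs, a probe is one array lookup. We count arithmetic, floors, exponentials, logarithms, and drawing a uniform real as single operations.

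### 4.2 Arranging intervals in a tree

Fix $\varepsilon\in(0,1/2]$ and a capacity, and scale sizes so that $C=1$. Set
$$P=16\varepsilon^{-3},\qquad a=256\varepsilon^{-11},\qquad n=\lceil a/\varepsilon\rceil,\qquad z=\frac a{a+1},$$
$$d=\lceil(a+1)\ln(12an/\varepsilon)\rceil,\qquad Q=\lceil(18n2^d/\varepsilon)^2\rceil .$$

Draw $\theta$ uniformly from $[0,1)$. The *blocks* are $B_*=[\theta-1,\theta+1)$ and all intervals obtained from it by repeated halving. Let $B_i$ be the smallest block containing $I_i$.

**Definition 3 (Candidates).** Interval $i$ is a *candidate* if $r_i\le1/\varepsilon$ and $|B_i|\le L_i/\varepsilon$. For candidates, write $i\prec j$ if $B_j\subsetneq B_i$, or if $B_j=B_i$ and $i<j$. An extra element $*$, with block $B_*$, precedes every candidate.

Candidates whose blocks intersect are comparable. In particular, the predecessors of a candidate form a chain. The successors of $i$ have disjoint slots inside $B_i$, so
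$$\sum_{j\succ i}c_j\le|B_i|. \tag{2}$$

For a candidate $j$, define
$$m_j=c_j/|B_j|\le1,\qquad p_j=1-e^{-am_j},\qquad \varphi_j=(s_j/p_j)\mathbf 1_{I_j}.$$
Here $p_j$ is the marking probability and $\varphi_j$ is the enlarged load. We will use
$$\frac1{p_j}-1=\frac1{e^{am_j}-1}\le\frac1{am_j}. \tag{3}$$
The overflow charge of a load $\varphi$ is $\mathrm{pen}(\varphi)=P\int(\varphi-1)^+$. The net gain from adding the enlarged interval $j$ to $\varphi$, per unit length of its block, is
$$g(j,\varphi)=\frac{c_j/p_j-\mathrm{pen}(\varphi+\varphi_j)+\mathrm{pen}(\varphi)}{|B_j|}\le\frac{m_j}{p_j}\le2 .$$

### 4.3 The estimator

If $x$ lies in the slot of a candidate $j$, write $j(x)=j$ and $B(x)=B_j$. Order such points by $x\prec y$ if $j(x)\prec j(y)$, or if $j(x)=j(y)$ and $x<y$.

**Definition 4 (Descent).** A descent from $i$ draws $x_1$ uniformly from $B_i$ and accepts it if it lies in the slot of a candidate $j\succ i$. After accepting $x_h$, it draws $x_{h+1}$ uniformly from $B(x_h)$ and accepts it if it lies in a candidate's slot and $x_h\prec x_{h+1}$. It stops at the first rejection or after $d$ steps.

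Each step takes at most one probe. Step $h$ receives the weight
$$\beta_h=(-1)^{h-1}\sum_{k=h-1}^{d-1}\binom k{h-1}z^{k+1},\qquad\text{so that}\qquad\sum_{h=1}^d|\beta_h|<2^d .$$

**Definition 5 (SOO at one capacity).** Let $\mathrm{Est}_0(i,\varphi)=0$. For $k\ge1$, compute $\mathrm{Est}_k(i,\varphi)$ as follows.

1. Run $Q$ independent descents from $i$.
2. For each accepted point $x_h$, with $j=j(x_h)$, use fresh recursive calls to compute
$$\hat f_h=\max\{\mathrm{Est}_{k-1}(j,\varphi),\;g(j,\varphi)+\mathrm{Est}_{k-1}(j,\varphi+\varphi_j)\}.$$
3. Give each descent the score $\sum_h\beta_h\hat f_h$, summed over its accepted points.
4. Return the average score, clipped to $[0,1]$.

SOO's estimate of the hit ratio is $\hat H=2\,\mathrm{Est}_n(*,0)$.

## 5 SOO is Accurate on Every Trace

### 5.1 Main result and assumptions

We assume only probe access (Definition 2).

**Theorem 1 (Constantly many probes determine the curve).** For every $\varepsilon\in(0,1/2]$ there is a randomized algorithm that uses $2^{O(\varepsilon^{-23}\log(1/\varepsilon))}$ probes and operations and returns a step function $\hat m$. On every trace, with probability at least $0.9$,
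$$\mathrm{OPT}((1+\varepsilon)C)-\varepsilon\le\hat m(C)\le\mathrm{OPT}(C)+\varepsilon\qquad\text{for all }C>0. \tag{4}$$

**Corollary 1 (Removing the slack; proof in Appendix A.1).** Suppose (4) holds.

(a) $|\hat m(C)-\mathrm{OPT}(C)|\le\varepsilon+\sqrt\varepsilon$ for all $C$ outside a set $E$ with $\int_E dC/C\le\sqrt\varepsilon$.

(b) $|\hat m(C)-\mathrm{OPT}(C)|\le5\varepsilon+\zeta(C)$ for every $C$, where $\zeta(C)$ is the total cost of requests with size in $(\varepsilon^3C,(1+\varepsilon)C]$.

Sections 5.2–5.5 analyze SOO at the capacity $C=1$, with $\theta$ fixed. Section 5.6 combines the results and extends them to all capacities.

### 5.2 Replacing the capacity constraint by a charge

Let $\Phi(S)=c(S)-\mathrm{pen}(\lambda_S)$, and let $\Phi^*$ be the maximum of $\Phi$ over sets of candidates.

**Lemma 1 (Overflow can be repaired).** If $r_i\le1/\varepsilon$ for all $i\in S$, then $\Phi(S)\le H(1+\varepsilon)$.

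*Proof.* Scan $S$ from longest to shortest, and accept an interval if the accepted load stays at most $1+\varepsilon$. It suffices to show that the rejected intervals have value at most $\mathrm{pen}(\lambda_S)$. Let $E=\{t:\lambda_S(t)>1+\varepsilon/2\}$, so that $|E|\le(2/\varepsilon)\int(\lambda_S-1)^+$.

Suppose $i$ is rejected. Then the set $S_i=\{j\in S:L_j\ge L_i\}$ has load above $1+\varepsilon$ on some slot inside $I_i$. Let $b$ be the right end of that slot, and let $\delta=\varepsilon^2L_i/2$.

Take $t\in[b-\delta,b)$. If $j\in S_i$ covers that slot but not $t$, then the slot of $j$ lies inside $(t,b)$. Such intervals have total value at most $\delta$. Each has size $s_j=r_jc_j/L_j\le c_j/(\varepsilon L_i)$, so their total size is at most $\delta/(\varepsilon L_i)=\varepsilon/2$. Hence $[b-\delta,b)\subseteq E$.

The interval $J_i=[t_i-\delta,t_i+L_i)$ contains both the slot of $i$ and $[b-\delta,b)$. Therefore
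$$|J_i|\le2L_i\le4\varepsilon^{-2}|E\cap J_i|.$$
A minimal subfamily of the $J_i$ with the same union covers each point at most twice. Slots are disjoint, so the rejected value is at most
$$\Big|\bigcup_iJ_i\Big|\le8\varepsilon^{-2}|E|\le16\varepsilon^{-3}\int(\lambda_S-1)^+=\mathrm{pen}(\lambda_S).\qquad\blacksquare$$

### 5.3 Relating OPT to a recursion of constant depth

Mark each candidate $j$ independently with probability $p_j$. Let $w_j=1/p_j$ if $j$ is marked, and $w_j=0$ otherwise. Then $\mathbb E w_j=1$, and $\mathrm{Var}\,w_j\le1/(am_j)$ by (3).

**Definition 6 (Rules).** A *rule below $i$* gives each $j\succ i$ a decision $X_j\in\{0,1\}$ that depends only on the marks of the candidates strictly between $i$ and $j$. It has *depth $k$* if $X_j=0$ whenever at least $k$ of those candidates are marked. Its *gain* against a load $\varphi$ is
$$\frac1{|B_i|}\,\mathbb E\Big[\sum_{j\succ i}X_jw_jc_j-\mathrm{pen}\Big(\varphi+\sum_{j\succ i}X_jw_js_j\mathbf 1_{I_j}\Big)+\mathrm{pen}(\varphi)\Big]. \tag{5}$$
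Let $Y_k(i,\varphi)$ be the largest gain of a rule of depth $k$.

We have $Y_0=0$. Also $0\le Y_k\le1$, by the empty rule and by (2).

Call $j\succ i$ a *first mark* if $j$ is marked and no candidate between $i$ and $j$ is marked. For a function $f$ on candidates, define
$$Rf(i)=\sum_{j\succ i}\frac{|B_j|}{|B_i|}\,\mathbb P[j\text{ is a first mark}]\,f(j).$$
First marks are pairwise incomparable, so their blocks are disjoint. The coefficients of $R$ thus sum to at most 1.

**Lemma 2 (Recursion).** For $k\ge1$, $Y_k(i,\varphi)=Rf(i)$, where
$$f(j)=\max\{Y_{k-1}(j,\varphi),\;g(j,\varphi)+Y_{k-1}(j,\varphi+\varphi_j)\}.$$

*Proof.* Each marked successor of $i$ equals or succeeds exactly one first mark $j$, and its interval lies in $B_j$. These blocks are disjoint and the charge is an integral. So the bracket in (5) is a sum over first marks $j$ of the same expression restricted to $j$ and its successors.

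Condition on $j$ being a first mark. This fixes the marks of $j$ and of all candidates between $i$ and $j$, and does not affect the marks of the successors of $j$. So $X_j$ is a constant, and the later decisions form a rule of depth $k-1$ below $j$. The best conditional expectation of the term for $j$ is $|B_j|\,Y_{k-1}(j,\varphi)$ if $X_j=0$. It is $|B_j|\,(g(j,\varphi)+Y_{k-1}(j,\varphi+\varphi_j))$ if $X_j=1$.

A marked candidate, together with the marks between $i$ and it, determines its first mark. Different $j$ therefore involve disjoint entries of the rule, and these optima can be attained simultaneously. $\blacksquare$

Thinning could have helped the cache by leaving gaps in the trace. A rule cannot profit from these gaps, because each decision is independent of that interval's own mark.

**Lemma 3 (Thinning preserves the optimum).** $|2Y_n(*,0)-\Phi^*|\le2\varepsilon$.

*Proof.* Take any rule below $*$, and let $S=\{j:X_j=1\}$. This is a random set of candidates at their original sizes. Since $w_j$ is independent of $X_j$, we have $\mathbb E\sum_jX_jw_jc_j=\mathbb E\,c(S)$.

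The load in (5), with $\varphi=0$, differs from $\lambda_S$ by
$$D(t)=\sum_jX_j(w_j-1)s_j\mathbf 1_{I_j}(t).$$
Two candidates whose intervals contain $t$ are comparable, say $j\prec j'$. Then $w_{j'}$ is independent of $(X_j,w_j,X_{j'})$, so the terms of $D(t)$ are orthogonal. By (3) and Definition 3,
$$\int_0^1\mathbb E D(t)^2\,dt\le\sum_j\frac{s_j^2L_j}{am_j}=\frac1a\sum_jc_jr_j^2\frac{|B_j|}{L_j}\le\frac1{a\varepsilon^3}.$$
By Cauchy–Schwarz, the expected charges of the two loads differ by at most $P(a\varepsilon^3)^{-1/2}=\varepsilon$. As $|B_*|=2$, twice the rule's gain is within $\varepsilon$ of $\mathbb E\,\Phi(S)$. This gives $2Y_n(*,0)\le\Phi^*+\varepsilon$.

Conversely, let $S^*$ attain $\Phi^*$. Set $X_j=1$ if $j\in S^*$ and $j$ has fewer than $n$ marked predecessors. This rule has depth $n$, and $\Phi(S)\ge\Phi^*-c(S^*\setminus S)$. Markov's inequality, the bound $p_i\le am_i$, and (2) give, with sums over candidates,
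$$\mathbb E\,c(S^*\setminus S)\le\sum_j\frac{c_j}n\sum_{i\prec j}am_i\le\frac an\sum_im_i|B_i|\le\frac an\le\varepsilon .$$
Hence $2Y_n(*,0)\ge\Phi^*-2\varepsilon$. $\blacksquare$

### 5.4 Descents simulate first marks

For a descent from $i$, let $G_hf(i)=\mathbb E[f(j(x_h));\ x_h\text{ is accepted}]$.

We need two classical facts about the Laguerre polynomials $\mathcal L_k(u)=\sum_{h=0}^k\binom kh(-u)^h/h!$. For $u\ge0$ and $0<z<1$ [24, (5.1.9) and (7.21.3)],
$$\sum_{k\ge0}z^k\mathcal L_k(u)=\frac{e^{-uz/(1-z)}}{1-z},\qquad|\mathcal L_k(u)|\le e^{u/2}. \tag{6}$$

**Lemma 4 (Descents approximate $R$).** For every $i$ and $f$,
$$\Big|\sum_{h=1}^d\beta_hG_hf(i)-Rf(i)\Big|\le2az^d\,\|f\|_\infty .$$

*Proof.* Let $\mathcal X$ be the union of the slots of the successors of $i$. For $y\in\mathcal X$, define
$$\Lambda(y)=\int_{x\in\mathcal X,\;x\prec y}\frac{dx}{|B(x)|}.$$
On the slot of $j$ we have $\Lambda(y)=\sum_{i\prec j'\prec j}m_{j'}+(y-t_j)/|B_j|$. Integrating $ae^{-a\Lambda}$ over this slot gives $|B_j|\,p_j\prod_{i\prec j'\prec j}(1-p_{j'})$. Thus
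$$Rf(i)=\frac1{|B_i|}\int_{\mathcal X}f(j(y))\,ae^{-a\Lambda(y)}\,dy. \tag{7}$$

An accepted sequence $x_1\prec\dots\prec x_h$ has density $1/(|B_i|\,|B(x_1)|\cdots|B(x_{h-1})|)$. Fix $x_h=y$. The points of $\mathcal X$ that precede $y$ are totally ordered, and $dx/|B(x)|$ is an atomless measure of mass $\Lambda(y)$ on them. The increasing $(h-1)$-tuples therefore have measure $\Lambda(y)^{h-1}/(h-1)!$, and
$$G_hf(i)=\frac1{|B_i|}\int_{\mathcal X}f(j(y))\,\frac{\Lambda(y)^{h-1}}{(h-1)!}\,dy. \tag{8}$$

Equation (8) holds for all $h\ge1$ if the descent is not cut off after $d$ steps. For $f=1$ its left side is a probability. Multiplying by $2^{-(h-1)}$ and summing over $h$ gives
$$\frac1{|B_i|}\int_{\mathcal X}e^{\Lambda(y)/2}\,dy\le2. \tag{9}$$

With $z=a/(a+1)$, the identity in (6) reads $ae^{-au}=\sum_{k\ge0}z^{k+1}\mathcal L_k(u)$. The terms with $k<d$ sum to $\sum_{h=1}^d\beta_hu^{h-1}/(h-1)!$. The remaining terms total at most $az^de^{u/2}$ in absolute value. Substitute $u=\Lambda(y)$ and apply (7)–(9). $\blacksquare$

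### 5.5 Errors add across the recursion

The weights $\beta_h$ are large and alternate in sign. They amplify sampling noise, which we control by repetition. They do not amplify the bias of the recursive calls, because in expectation they act almost like $R$.

**Lemma 5 (Estimation error).** $\mathbb E\,|\mathrm{Est}_n(*,0)-Y_n(*,0)|\le\varepsilon$.

*Proof.* Let $Z$ be the average score in $\mathrm{Est}_k(i,\varphi)$ before clipping, and let $\mu_k(i,\varphi)$ be $\mathbb EZ$ clipped to $[0,1]$. Every $\hat f_h$ lies in $[0,3]$, so every score is at most $3\cdot2^d$ in absolute value. The scores are independent and clipping is 1-Lipschitz. Hence
$$\mathbb E\,|\mathrm{Est}_k-\mu_k|\le\sigma:=3\cdot2^d/\sqrt Q\le\varepsilon/(6n).$$

Let $b_k=\sup_{i,\varphi}|\mu_k-Y_k|$, with $b_0=0$. Let $\bar f(j)$ be the expected value computed in step 2 for the candidate $j$, and let $f$ be as in Lemma 2. Each of the two recursive calls has expected distance at most $\sigma$ from its $\mu_{k-1}$, so $|\bar f-f|\le b_{k-1}+2\sigma$.

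The recursive calls use fresh randomness, so $\mathbb EZ=\sum_h\beta_hG_h\bar f(i)$. Lemma 4 applied to $\bar f$ gives
$$|\mathbb EZ-Y_k(i,\varphi)|\le6az^d+|R\bar f(i)-Rf(i)|\le6az^d+b_{k-1}+2\sigma .$$
Clipping cannot increase this distance, because $Y_k\in[0,1]$. Thus $b_n\le n(6az^d+2\sigma)$. Since $z^d\le e^{-d/(a+1)}\le\varepsilon/(12an)$, the expected error is at most $b_n+\sigma\le\varepsilon$. $\blacksquare$

### 5.6 Putting the pieces together: Proof of Theorem 1

*One capacity.* By (1), the intervals with $r_i>1/\varepsilon$ in a feasible set have total value at most $\varepsilon$.

Let $u$ be the total value of the intervals with $|B_i|>L_i/\varepsilon$. For such an interval $L_i/\varepsilon<2$, and it is cut by the grid of blocks whose length lies in $(L_i/(2\varepsilon),L_i/\varepsilon]$. This has probability at most $2\varepsilon$ over $\theta$, so $\mathbb Eu\le2\varepsilon$. Together with Lemma 1,
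$$H(1)-\varepsilon-u\le\Phi^*\le H(1+\varepsilon).$$
Lemmas 3 and 5 give $\mathbb E\big[|\hat H-\Phi^*|+u\big]\le6\varepsilon$. We apply Markov's inequality and undo the scaling. With probability at least $3/4$,
$$H(C)-25\varepsilon\le\hat H\le H((1+\varepsilon)C)+25\varepsilon. \tag{10}$$

Each call makes at most $Qd$ probes and $2Qd$ recursive calls. Each load $\varphi$ has at most $2n$ breakpoints, and testing a candidate requires checking $O(\log(1/\varepsilon))$ block lengths. The total work is $(2Qd)^{O(n)}=2^{O(nd)}=2^{O(\varepsilon^{-23}\log(1/\varepsilon))}$.

*All capacities.* Let $F(v)$ be the total value of the intervals with $r_i\le v$, and let $\kappa=\varepsilon/(2P)$. For every $C$,
$$F(\kappa C)-\varepsilon\le H(C)\le F(C/\varepsilon)+\varepsilon. \tag{11}$$
The upper bound follows from (1). For the lower bound, scale so that $C/2=1$ and take $S=\{i:r_i\le\varepsilon/P\}$. By (1), $\mathrm{pen}(\lambda_S)\le\varepsilon$, and Lemma 1 applies.

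Probe $O(\varepsilon^{-2})$ uniform points, and let $\hat F$ be the empirical distribution function of their values $r_i$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\sup|\hat F-F|\le\varepsilon$ with probability at least $0.95$.

Now consider the capacities $C$ that are integer powers of $1+\varepsilon$. If no sampled value lies in $(\kappa C,C/\varepsilon]$, then (11) gives $|\hat F(C)-H(C)|\le2\varepsilon$, and we set $\hat H=\hat F(C)$. Only $O(\varepsilon^{-3}\log(1/\varepsilon))$ powers remain. At each of them, take the median of $O(\log(1/\varepsilon))$ independent runs of SOO. Then (10) holds at all of them with probability at least $0.95$.

For a general $C$, let $\hat m(C)$ be one minus the estimate at the smallest power that is at least $C$. This widens the slack to $(1+\varepsilon)^2$. Running the algorithm with $\varepsilon/25$ in place of $\varepsilon$ gives (4). $\blacksquare$

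The probes fall into $O(nd)$ adaptive rounds. On a raw trace without next-request times, one pass can answer all probes of a round. The same guarantee therefore holds with $\mathrm{poly}(1/\varepsilon)$ passes and $2^{\mathrm{poly}(1/\varepsilon)}$ words of memory.

## 6 The Limits of Probing

Throughout this section costs are unit, and notation is local to each construction.

### 6.1 Variable object sizes require exponentially many probes

Equal sizes are easy, because only one time scale matters.

**Proposition 1 (Equal sizes; proof in Appendix A.2).** With equal sizes and unit costs, $O(\varepsilon^{-8})$ probes determine $\mathrm{OPT}(C)$ at a given $C$ to within $\pm\varepsilon$ with probability $2/3$.

**Theorem 2 (Variable sizes).** Any randomized algorithm that, on every unit-cost trace with arbitrary sizes, returns an $\varepsilon$-estimate at a given capacity with probability $2/3$ must make $2^{\Omega(\varepsilon^{-1/6})}$ probes in the worst case.

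The proof hides one bit in the leaves of a tree, so that exponentially many leaves are needed to learn anything about it. We then build a trace whose optimal miss ratio reveals the bit.

**Hiding a bit.** Fix $k\ge1$ and a prime $m$ with $2k\le m\le4k$. Take the complete $m$-ary tree of height $k$, with the children of each node indexed by $\mathbb F_m$. A *label* is a line $(u,b)\in\mathbb F_m^2$ with slope $u$ and intercept $b$. A labeling is *valid* if child $\xi$ of a node labeled $(u,b)$ always has slope $u\xi+b$.

Draw a valid labeling with root slope $\rho\in\{0,1\}$ and independent uniform intercepts. The slope of a leaf in this labeling is that leaf's *secret*.

**Lemma 6.** (a) The joint law of any set of fewer than $2^k$ secrets does not depend on $\rho$. (b) If $\rho=1$, every valid labeling with root slope 0 disagrees with at least half of the secrets.

*Proof.* (a) We show by induction that, below a node of height $h$, the law of fewer than $2^h$ secrets does not depend on the node's slope. The case $h=0$ is vacuous. For $h\ge1$, at most one child has $2^{h-1}$ or more of the chosen leaves below it. That child's slope is uniform, whatever the parent's slope is. Given the children's slopes, their subtrees are independent. By induction, the law of the chosen secrets below each other child does not depend on that child's slope. The claim follows.

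(b) Lines with different slopes agree at exactly one point. So the two labelings disagree in slope on at least a fraction $(1-1/m)^k\ge1/2$ of the leaves. $\blacksquare$

**Checking labels with loads.** We lay the tree out as a sequence of *zones*. A node $v$ contributes
$$X_v,\quad Y_v,\quad(\text{inner part}),\quad Z_v .$$
The inner part consists of the layouts of $v$'s children, or of a single zone $T_v$ if $v$ is a leaf. Each of $v$'s own zones has *weight* equal to the number of leaves in $v$'s subtree. The total weight is $W=(3k+4)m^k$.

Node $v$ has two *wires*. Wire $q_v$ covers $X_v$, $Y_v$, and the inner part. Wire $p_v$ covers $Y_v$, the inner part, and $Z_v$. Each wire carries an integer amount in $[0,M]$, where $M=m^4$. The load of a zone is the sum of the amounts covering it, and is at most $K=2(k+1)M$.

Number the labels $0,\dots,m^2-1$. The *code* of label $x$ is $x$ at even depth and $m^2x$ at odd depth. The sum of a parent's code and a child's code then determines both labels. Each zone tests its load modulo $M$:

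- $X_v$ passes if the load is $0$.
- $Y_v$ passes if the load is the code of a label at $v$'s depth.
- $Z_v$ passes if the load is the sum of the codes of a valid pair of labels for $v$'s parent and $v$. At the root, it passes if the load is the code of a label with slope 0.
- $T_v$ passes if the load is the code of a label whose slope is $v$'s secret.

**Lemma 7.** If $\rho=0$, some choice of amounts passes every test. If $\rho=1$, every choice fails zones of total weight at least $m^k/2$.

*Proof.* The wires of $v$'s proper ancestors add the same load $\alpha$ to all of $v$'s zones. It equals the load of the parent's $Y$ zone, and is 0 at the root. The loads of $X_v$, $Y_v$, $Z_v$ are
$$\alpha+q_v,\qquad\alpha+q_v+p_v,\qquad\alpha+p_v .$$
At a leaf, $T_v$ has the same load as $Y_v$. If $\rho=0$, take $q_v\equiv-\alpha$, and let $p_v$ be the code of $v$'s drawn label. All tests pass.

Now let $\rho=1$ and fix any amounts. Call $v$ *intact* if the $X$, $Y$, $Z$ tests pass at $v$ and at all its ancestors. At an intact node, the load of $Y_v$ is congruent to $p_v$ and encodes a label. The $Z$ tests make these labels valid, with root slope 0. Extend them to a valid labeling of the whole tree with root slope 0.

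By Lemma 6(b), at least $m^k/2$ leaves disagree with their secrets. If such a leaf is intact, its $T$ zone fails. Otherwise it lies in the subtree of a topmost non-intact node. That node has a failed zone whose weight counts all leaves of the subtree. $\blacksquare$

**Building the trace.** Let $C=K+1$. The trace visits the zones in order.

- A zone of weight $\omega$ has objects $j=0,\dots,K$, each requested $\omega+1$ times in a row. Object $j$ has size $C-j$ if load $j$ passes the zone's test, and size $C-j+1$ otherwise.
- A wire that covers total weight $w$ has $Mw$ objects of size $1/w$. Each is requested once just before the wire's first zone and once just after its last zone.

Between two zones, the requests that end wires precede those that begin wires. So the wire objects together always fit in the cache. The zones contribute at most $2CW$ requests and the wires at most $2KW$, so $N\le4CW$. Only the sizes inside $T_v$ depend on $v$'s secret. A probe thus reveals information about at most one secret.

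**Lemma 8.** Let $\eta=1/(8(3k+4))$. If $\rho=0$, capacity $C$ allows $CW$ hits. If $\rho=1$, capacity $C+\eta$ allows at most $CW-m^k/4$ hits.

*Proof.* Caching $yw$ objects of a wire gives it the amount $y$ and earns $yw$ hits. In total, the wires earn $\sum\omega\lambda$ hits, summed over zones with weight $\omega$ and load $\lambda$.

Suppose the amounts are integers and the capacity is $C$. In a zone with load $\lambda$, the objects $j>\lambda$ fit and the objects $j<\lambda$ do not. Object $\lambda$ fits exactly when the test passes. The best number of hits for these amounts is therefore
$$\sum\omega\,\big(\lambda+(K-\lambda)+\mathbf 1[\text{pass}]\big)=CW-(\text{failed weight}). \tag{12}$$
By Lemma 7, this proves the first claim.

A schedule for capacity $C+\eta$ may use fractional amounts. Consider the polytope of all amounts in $[0,M]$ that keep each zone's load between the floor and the ceiling of its load in this schedule. Each wire covers consecutive zones, so the constraint matrix is totally unimodular. The schedule's amounts are thus the mean of a random integer point of this polytope.

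We evaluate that point at capacity $C$. The expected wire hits do not change. A zone object that fitted before can cease to fit only if its size is $C-\lfloor\lambda\rfloor$, we have $\lambda-\lfloor\lambda\rfloor\le\eta$, and the load is rounded up. This happens with probability at most $\eta$. At most two objects of a zone have the same size, so the expected loss is at most $2\eta W=m^k/4$. By (12) and Lemma 7, the schedule had at most $CW-m^k/2+m^k/4$ hits. $\blacksquare$

*Proof of Theorem 2.* For small $\varepsilon$, take the largest $k$ with $\varepsilon<1/(32C(3k+4))$. Since $C=\Theta(k^5)$, we have $k=\Theta(\varepsilon^{-1/6})$. Then $\varepsilon C\le\eta$, and the hit ratios in Lemma 8 differ by at least
$$\frac{m^k}{4N}\ge\frac1{16C(3k+4)}>2\varepsilon .$$
An $\varepsilon$-estimate at $C$ therefore determines $\rho$.

Fix the random choices of an algorithm that makes fewer than $2^k$ probes. Each possible sequence of answers is an event about a fixed set of fewer than $2^k$ secrets. By Lemma 6(a), it has the same probability for both values of $\rho$. The algorithm cannot succeed with probability $2/3$ for both. $\blacksquare$

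### 6.2 Slack and adaptivity are both necessary

Objects that nearly fill the cache make OPT sensitive to tiny loads at many time scales. This is why Theorem 1 needs slack in capacity.

**Theorem 3 (Slack; proof in Appendix A.3).** For infinitely many $N$, determining $\mathrm{OPT}(C)$ to within $\pm0.02$ with probability $2/3$, on all unit-cost traces of length $N$ with arbitrary sizes, requires $\Omega(\log N/\log\log N)$ probes.

A sample whose positions are chosen in advance must guess the local time scale. This covers uniform, periodic, and burst sampling of requests.

**Theorem 4 (Adaptivity; proof in Appendix A.4).** For infinitely many $N$, a non-adaptive algorithm needs $\Omega(\log N)$ probes to return a $0.02$-estimate at $C$ with probability $2/3$. This holds with unit costs, even if every size is at most $CN^{-1/3}$.

## 7 Conclusion and future work

We asked how much of a trace one must read to know OPT. Given next-request times and a small slack in capacity, a constant number of adaptive probes determines the whole curve, with no stochastic assumptions. Variable object sizes do have a price, but it is paid in the accuracy parameter and not in the trace length.

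Three questions remain. The exponents in Theorems 1 and 2 are far apart. Theorem 2 uses objects comparable to the cache, so polynomially many probes might suffice when all objects are small, which is the case of most practical interest. Finally, we do not know whether polylogarithmically many probes suffice at every capacity without slack.

## A Proofs

### A.1 Proof of Corollary 1

Let $\Delta(C)=H((1+\varepsilon)C)-H(C)$. By (4), the error at $C$ is at most $\varepsilon+\Delta(C)$.

(a) We average over capacities, in the spirit of Young [26]. Since $H$ is monotone with values in $[0,1]$, we have $\int_0^\infty\Delta(C)\,dC/C\le\ln(1+\varepsilon)\le\varepsilon$. Take $E=\{C:\Delta(C)>\sqrt\varepsilon\}$.

(b) We use the rounding of Calinescu et al. [9]. Take an optimal set for capacity $(1+\varepsilon)C$. Remove the intervals of size above $\varepsilon^3C$, which loses at most $\zeta(C)$. Keep each remaining interval independently with probability $(1-2\varepsilon)/(1+\varepsilon)$. Scan the kept intervals in time order, and accept each one that fits at its starting time. The accepted set is feasible for $C$.

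At the start of a kept interval, the load of the other kept intervals has mean at most $(1-2\varepsilon)C$ and variance at most $\varepsilon^3C^2$. Rejection requires this load to exceed $(1-\varepsilon)C$, which has probability at most $\varepsilon$ by Chebyshev's inequality. Each remaining interval is thus accepted with probability at least $(1-\varepsilon)(1-2\varepsilon)/(1+\varepsilon)\ge1-4\varepsilon$. Hence $\Delta(C)\le4\varepsilon+\zeta(C)$. $\blacksquare$

### A.2 Proof of Proposition 1

One probe reveals the common size. Scale it to 1 and round $C$ down to an integer; we may assume $C\ge1$. Cut the trace into windows of $\lceil C/\varepsilon\rceil$ requests. A schedule has at most $C$ intervals across each cut, so forbidding these loses at most $\varepsilon N$ hits. It suffices to estimate a window's optimal hit ratio with expected error $O(\varepsilon)$, and to average over the windows of $O(\varepsilon^{-2})$ random requests.

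If $C\le1/\varepsilon$, read the whole window. Otherwise, divide it into cells of $g=\lfloor\varepsilon C\rfloor$ requests, and extend each interval outward to cell boundaries. At most $2g$ intervals start or end in a cell, so this adds at most $2g$ to any load. By total unimodularity, the window's optimum equals the value of its linear relaxation. Scaling an optimal solution by $C/(C+2g)$ shows that the extension loses at most a fraction $2\varepsilon$ of this value.

The extended instance is described by the number of intervals of each of $O(\varepsilon^{-4})$ types, given by the first and last cell. Its linear programming value is 1-Lipschitz in these counts in the $\ell_1$ norm. With $O(\varepsilon^{-6})$ uniform probes, the counts are estimated with expected $\ell_1$ error at most $\varepsilon$ times the window length. Markov's inequality and rescaling $\varepsilon$ finish the proof. $\blacksquare$

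### A.3 Proof of Theorem 3

Let $m$ be large, $N=(3m)^{m+1}$, and $C=4^m$. The whole trace is a *node* of depth 0. A node of depth $j<m$ consists of $3m$ runs of $z_j=(3m)^{m-j}$ requests each. In each third of the node, one run is chosen uniformly and independently to be *special*. The other $3m-3$ runs are nodes of depth $j+1$.

Each node of depth $j<m$ has an independent fair bit $\alpha$ and a second bit $\beta$.

- If $\alpha=1$, its left and right special runs request the same $z_j$ new objects, each of size $4^j/z_j$.
- If $\beta=1$, its middle special run repeatedly requests one new object of size $C-(4^j-1)/3$.

All other requests go to objects that are never repeated. Let $Z$ be the sum of $z_j$ over all nodes of depth less than $m$. Then
$$Z=\tfrac N3\big(1-(1-1/m)^m\big)\ge N/5 .$$

*Case A: $\beta=1-\alpha$ at every node.* During a middle special run at depth $j$, the proper ancestors contribute load at most $\sum_{j'<j}4^{j'}=(4^j-1)/3$. Elsewhere the load is below $4^m$. So all intervals fit together, and there are at least $(1-1/(3m))Z$ hits.

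*Case B: $\beta=\alpha$ at every node.* A node with $\alpha=1$ that has any hit in its middle special run can cache at most a third of its own $z_j$ objects. So it earns at most $4z_j/3$ hits. A node with $\alpha=0$ earns none. The sum of these bounds has mean $2Z/3$ and variance $O(N^2/m)$. With probability $1-o(1)$, there are at most $0.7Z$ hits.

For large $m$ the hit ratios differ by more than $0.05$, so the algorithm must tell the cases apart. We give it extra information. A probe reveals, for each run containing it, whether that run is special. Finding a left or right special run reveals both of them and $\alpha$. Finding a middle special run reveals $\beta$. The two cases can be coupled to give identical answers until both bits of some node are revealed.

Suppose there are $q\le m/10$ probes. A probe that gains information passes through runs already known to be nodes, until it meets an unexamined run. Below that run it enters only unvisited nodes. So only at that run can it reveal a node's second bit. The relevant special run is uniform among at least $m-q$ unexamined runs of its third. The coupling thus fails with probability at most $q/(m-q)\le1/9$. Success requires a distinguishing advantage of $1/3-o(1)$. Hence more than $m/10=\Omega(\log N/\log\log N)$ probes are needed. $\blacksquare$

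### A.4 Proof of Theorem 4

Let $N=32^{3h}$, and divide the trace into $32^h$ regions of equal length. Each region independently draws $j$ uniformly from $\{h,\dots,2h-1\}$. It is then divided into segments, each consisting of 32 runs of $32^j$ requests. Its objects have size $C/(8\cdot32^j)\le CN^{-1/3}$, so the cache holds eight runs.

In a segment, each of the first 16 runs requests distinct new objects and has a fair coin. If the coin of run $u$ shows heads, run $u+16$ repeats run $u$. Otherwise run $u+16$ requests new objects. Segments are independent. In case A the 16 coins of a segment are independent, and in case B they are all equal.

All intervals of a segment cross its midpoint. In case A, the expected number of hits per segment at capacity $C$, measured in runs, is $\mathbb E\min\{\mathrm{Bin}(16,\tfrac12),8\}\ge7$. In case B, at capacity $1.02C$, it is at most $4.08$. The regions are independent, so with probability $1-o(1)$ the hit ratios are at least $0.21$ and at most $0.13$, respectively. The algorithm must tell the cases apart.

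Fix its $q$ probe positions. The answers have the same law in both cases unless some segment contains probes in two different runs. View a region as a complete 32-ary tree. If it receives $q'$ probes, the paths to them branch at no more than $q'$ nodes. So at most $q'$ of the $h$ values of $j$ produce such a segment. Summing over regions, the distinguishing advantage is at most $q/h$. Hence $q=\Omega(h)=\Omega(\log N)$. $\blacksquare$
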